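# THE SET OF OPTIMAL THICKNESSES OF A PLATE WITH AN OBSTACLE

Claude

*Autonomous unpublished manuscript*

Bock and Lovíšek [3] proved that a plate above an obstacle has an optimal thickness in the class $e\ge m$, $\|e\|^2_{H^2}\le M$. They left open the structure of the set $X$ of all optimal thicknesses. We ask which spaces can occur as $X$, and how the bounds $m$, $M$ limit its dimension.

We answer both questions for the distributed tracking cost and for *tight* problems, those in which the optimal deflection is unique and every optimal thickness satisfies $\|e\|^2_{H^2}=M$. On any given plate, as the data vary, the sets $X$ of tight problems are exactly the nonempty compact subsets of Euclidean spaces, up to bi-Lipschitz equivalence. Their largest dimension has the exact order $\sqrt M/m$ when this ratio is large. In contrast, $X$ is one point for a generic load in the dual of the energy space and a generic target.

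Optimality conditions for problems of this type were studied in [4]. The closest results on multiplicity known to us concern other tracking problems. Pighin [7] constructed targets with at least two optimal controls for semilinear equations. Christof and Hafemeyer [5] showed that every non-affine, weakly continuous control-to-state map gives nonuniqueness for some desired state and desired control. Neither paper determines the set of minimizers.

## 1. The Dimension Theorem

Let $\Omega\subset R^2$ be a bounded Lipschitz domain. We equip $H^2(\Omega)$ with the scalar product
$$(e,\eta)=\int_\Omega (D^2e:D^2\eta+\nabla e\cdot\nabla\eta+e\eta)$$
and the corresponding norm $\|\cdot\|$. This space is a Banach algebra, compactly embedded in $C(\bar\Omega)$. Let $V$ be a closed subspace which contains $H^2_0(\Omega)$ and no nonzero affine function. This covers the boundary conditions of [3] whenever the supports exclude rigid motions.

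Fix $\mu\in(0,1)$. Omitting a constant factor, we write the plate operator as
$$[A(e)u,v]=\int_\Omega e^3\,Su:D^2v,\qquad Su=(1-\mu)D^2u+\mu(\Delta u)\,\mathrm{Id}. \tag{1}$$
Let $f\in V^*$ be a load and $\varphi\in C(\bar\Omega)$ an obstacle with $K=\{v\in V: v\ge\varphi\}\neq\emptyset$. For a positive $e\in C(\bar\Omega)$, the deflection $u=u(e)\in K$ is the unique solution of
$$[A(e)u-f,\,v-u]\ge0\quad\text{for every } v\in K. \tag{2}$$
For $m>0$ and $M\ge m^2|\Omega|$ we put
$$U_{ad}=\{e\in H^2(\Omega): \|e\|^2\le M,\ e\ge m\},\qquad \Lambda=\sqrt M/m .$$

**Problem P.** Given $z_d\in L_2(\Omega)$, minimize $J(e)=\int_\Omega(u(e)-z_d)^2$ over $U_{ad}$.

The set $X$ of solutions carries the metric of $H^2(\Omega)$. On $U_{ad}$, inequality (2) gives
$$\|u(e_1)-u(e_2)\|\le C\|e_1^3-e_2^3\|_\infty\|u(e_1)\|.$$
Hence $e\mapsto u(e)$ is continuous from the weak topology of $U_{ad}$ to the norm topology of $V$.

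For an attainable deflection $u$, let $F(u)$ consist of the elements of least norm in $\{e\in U_{ad}:u(e)=u\}$. This set is nonempty and weakly compact. As it lies on a sphere, it is compact in norm. If Problem P is tight and $u$ is its optimal deflection, then $X=F(u)$.

**Theorem 1.** *There is a constant $C_\Omega$, depending only on $\Omega$, with the following property. Every point of $F(u)$ has a neighbourhood in $F(u)$ which is bi-Lipschitz equivalent to a subset of $R^N$ with $N\le C_\Omega\Lambda$. The whole set $F(u)$ is bi-Lipschitz equivalent to a compact subset of some Euclidean space. In particular, the set $X$ of a tight problem has Hausdorff and topological dimension at most $C_\Omega\sqrt M/m$.*

Replacing $e$, $f$ by $e/m$, $f/m^3$, we may assume in this section that $m=1$. Then $\|e\|\le\Lambda$ on $U_{ad}$ and $\Lambda^2\ge|\Omega|$. The next lemma uses the adaptive partitions of Birman and Solomyak [2].

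**Lemma 1.** *For every $e\in U_{ad}$ there is a closed subspace $H_e\subset H^2(\Omega)$ of codimension at most $C_\Omega\Lambda$ such that*
$$(e,\eta^2/e)\le\tfrac14\|\eta\|^2\quad\text{for every }\eta\in H_e. \tag{3}$$

**Proof.** We extend all functions to $H^2(R^2)$ by a fixed bounded linear operator. The constants $C$ depend only on $\Omega$. Fix a square $Q_0\supset\Omega$ and a small $\varepsilon\in(0,1)$. For a dyadic subsquare $Q$ of side $\ell$, let $3Q$ be the concentric square of side $3\ell$. We call $Q$ *bad* if
$$\ell^2\int_{3Q}(|D^2e|^2+|\nabla e|^2+1)>\varepsilon^2, \tag{4}$$
or if
$$3Q\cap\partial\Omega\ne\emptyset\quad\text{and}\quad\int_Q|\nabla e|^2>1. \tag{5}$$

At most $C\min(\ell^{-2},\varepsilon^{-2}\ell^2\Lambda^2)$ squares of side $\ell$ satisfy (4). The trace inequality on translates of the boundary graphs shows that the integral of $|\nabla e|^2$ over the $5\ell$-neighbourhood of $\partial\Omega$ is at most $C\ell\Lambda^2$. So at most $C\min(\ell^{-1},\ell\Lambda^2)$ squares of side $\ell$ satisfy (5). Summing over the dyadic values of $\ell$, we find at most $C\Lambda/\varepsilon$ bad squares altogether.

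Starting from $Q_0$, divide every bad square into four. The process ends with a partition into at most $C\Lambda/\varepsilon$ squares, none of which is bad. We define $H_e$ by the conditions $\int_Q\eta=0$, $\int_Q\nabla\eta=0$ on all these squares.

Let $Q$ be a square of the partition which meets $\Omega$. We claim that
$$\|\nabla e/e\|_{L_4(Q\cap\Omega)}\le C\ell^{-1/2}. \tag{6}$$
If $\int_Q|\nabla e|^2\le1$, this follows from $e\geq1$, the failure of (4) and the scaled Sobolev inequality.

Otherwise $3Q\subset\Omega$. As (4) fails, we can write $e=p+r$ on $3Q$, where $p$ is affine, $|r|\le C\varepsilon\le\frac12$ and $\|\nabla r\|_{L_4}\le C\ell^{-1/2}$. Then $p\ge\frac12$ on $3Q$, so $p\ge\frac12+\ell|\nabla p|$ on $Q$. Thus $e\ge\ell|\nabla p|$ and $|\nabla e|/e\le\ell^{-1}+|\nabla r|$ on $Q$. This proves (6).

Put $\theta=\eta/e$ and $g=\nabla\eta-\theta\nabla e$. Differentiation gives
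$$\nabla(\eta^2/e)=2\theta\nabla\eta-\theta^2\nabla e,\qquad D^2(\eta^2/e)=2\theta D^2\eta-\theta^2D^2e+\frac2e\,g\otimes g .$$
Since $e\ge1$, the integrand of $(e,\eta^2/e)$ is at most
$$2|\eta||D^2e||D^2\eta|+2|D^2e||g|^2+2|\eta||\nabla e||\nabla\eta|+\eta^2. \tag{7}$$
Let $\eta\in H_e$ and $h_Q=\|D^2\eta\|_{L_2(Q)}$. The Poincaré–Sobolev inequalities and (6) yield
$$\|\eta\|_{L_\infty(Q)}+\|\nabla\eta\|_{L_2(Q)}\le C\ell h_Q,\qquad \|g\|_{L_4(Q\cap\Omega)}\le C\ell^{1/2}h_Q.$$
The $L_2(Q)$-norms of $D^2e$ and $\nabla e$ are at most $\varepsilon/\ell$, and $\ell^2\le\varepsilon$. Hence the integral of (7) over $Q\cap\Omega$ is at most $C\varepsilon h_Q^2$. Summation gives $(e,\eta^2/e)\le C\varepsilon\|\eta\|^2$, and a sufficiently small $\varepsilon=\varepsilon(\Omega)$ gives (3). ∎

**Proof of Theorem 1.** Fix $e_0\in F(u)$, and let $\Pi$ be the orthogonal projection onto $H_{e_0}^\perp$. The quadratic form in (3) is bounded, so there is $c>0$ such that
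$$\|\Pi\eta\|\le c\|\eta\|\quad\text{implies}\quad(e_0,\eta^2/e_0)\le\tfrac13\|\eta\|^2. \tag{8}$$
Take distinct $e_1,e_2\in F(u)$ near $e_0$ and put
$$e=\frac{e_1+e_2}2,\qquad \eta=\frac{e_1-e_2}2,\qquad \hat e=\Big(\frac{e_1^3+e_2^3}2\Big)^{1/3}=e\,(1+3\eta^2/e^2)^{1/3}.$$
Clearly $\hat e\ge1$. Averaging the inequalities (2) for $e_1$ and $e_2$ shows that $u(\hat e)=u$.

The binomial series gives $\hat e=e+\eta^2/e+O(\|\eta\|^4)$ in $H^2(\Omega)$. The parallelogram law gives $\|e\|^2=\|e_0\|^2-\|\eta\|^2$. Therefore, as $e_1,e_2\to e_0$,
$$\|\hat e\|^2=\|e_0\|^2-\|\eta\|^2+2(e_0,\eta^2/e_0)+o(\|\eta\|^2).$$
If $\|\Pi\eta\|\le c\|\eta\|$ and $e_1,e_2$ are close enough to $e_0$, then (8) implies $\|\hat e\|<\|e_0\|$. This contradicts the definition of $F(u)$. Hence $\Pi$ is bi-Lipschitz on a neighbourhood of $e_0$ in $F(u)$.

Cover $F(u)$ by finitely many such neighbourhoods, and let $\delta$ be a Lebesgue number of the covering. Add to the corresponding projections one more orthogonal projection of finite rank which moves each point of $F(u)$ by less than $\delta/4$. Together they form a bi-Lipschitz embedding of $F(u)$. ∎

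**Remark.** If the bound $M$ is not attained by all optimal thicknesses, $X$ may be infinite-dimensional. For instance, $f=0$ and $\varphi\le0$ give $X=U_{ad}$. As long as the optimal deflection is unique, Theorem 1 still describes the optimal thicknesses of least norm.

## 2. The Realization Theorem

We now show that Theorem 1 lists all restrictions on the sets that occur, and that its bound has the right order.

**Theorem 2.** *For every $n\ge1$ there is $C_n=C(n,\mu,\Omega)$ with the following property. Let $T_1,\dots,T_k\subset R^n$ be nonempty compact sets, and let $\sqrt M/m\ge C_nk$. Then there exist an obstacle $\varphi\in C^{2,1}(\bar\Omega)$ vanishing on $\partial\Omega$, a load $f$ which is a finite signed measure, and a target $z_d\in V\cap C^{2,1}(\bar\Omega)$, such that Problem P is tight, $\min J=0$, and $X$ is bi-Lipschitz equivalent to $T_1\times\dots\times T_k$.*

**Corollary.** *Fix $\Omega$, $V$, $\mu$ and $m$.*

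*(a) As $M,\varphi,f,z_d$ vary, the sets $X$ of tight problems are, up to bi-Lipschitz equivalence, exactly the nonempty compact subsets of Euclidean spaces. Up to homeomorphism they are exactly the nonempty compact metric spaces of finite topological dimension.*

*(b) For a given $M$ with $\sqrt M/m\ge C_1$, the largest topological dimension of the set $X$ of a tight problem lies between $\sqrt M/(2C_1m)$ and $C_\Omega\sqrt M/m$.*

Part (a) follows from Theorem 1, Theorem 2 with $k=1$, and the Menger–Nöbeling theorem [6], by which a compact metric space of dimension $N$ embeds in $R^{2N+1}$. For the lower bound in (b), take $n=1$ and $T_i=[0,1]$.

In the construction we prescribe the deflection and read (2) as a condition on $e^3$. Off the contact set it becomes a wave equation whose solutions depend on finitely many parameters. The contact forces impose linear inequalities on these parameters. The squared norm of the thickness will be a strictly concave function of them.

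From now on $d=n+1$. The first lemma iterates the classical transformation which changes one norming constant of a Sturm–Liouville operator and keeps its spectrum [1], [8].

**Lemma 2.** *There are $L>0$, functions $R_1,\dots,R_d\in C^{1,1}[0,L]$ with $R_j'(0)>0$, and a Lipschitz function $\kappa$ on $R$ with $\kappa'$ of bounded variation, such that:*

*(a) For an integer $j\ge1$, the solutions $\beta\in H^2(0,L)$ of*
$$(\kappa\beta)''+j^2(1-\mu\kappa)\beta=0,\qquad\beta(0)=0 \tag{9}$$
*are the multiples of $R_j$ if $j\le d$. For $j>d$ the only solution is zero.*

*(b) The closure of the set of positive multiples of the vectors $(R_1(x),\dots,R_d(x))$, $0<x<L$, contains $[0,\infty)^d$.*

**Proof.** For $p\in\{1,\dots,d\}$ and $\gamma\ge1$, put $c=2(\gamma-1)/\pi$ and define on $[0,\pi]$
$$\theta(s)=1+c\int_0^s\sin^2p\sigma\,d\sigma,\qquad q=-2(\log\theta)'',$$
$$w_j(s)=\sin js-\frac{c\sin ps}{\theta(s)}\int_0^s\sin p\sigma\,\sin j\sigma\,d\sigma .$$
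Differentiation shows that $-w_j''+qw_j=j^2w_j$. Moreover $w_j(0)=w_j(\pi)=0$, $w_j'(0)=j$, and
$$w_j'(\pi)=(-1)^jj\quad(j\ne p),\qquad w_p'(\pi)=(-1)^pp/\gamma. \tag{10}$$

All zeros of $w_1$ are simple, so their number does not change as $\gamma$ increases from $1$. Thus $w_1>0$ on $(0,\pi)$, and the lowest Dirichlet eigenvalue is $1$. By Sturm's comparison theorem, the problem
$$\xi''=q\xi,\qquad\xi(0)=1,\quad\xi(\pi)=2$$
has a unique solution $\xi_{p,\gamma}$, and this solution is positive. Put $\Gamma=2^{7d}$. For $\gamma\in[\Gamma,2\Gamma]$, the functions $\xi_{p,\gamma}^{\pm1}$, $w_1,\dots,w_d$ and their first two derivatives are uniformly bounded.

Let $p_0,p_1,\dots$ run cyclically through $1,\dots,d$. The numbers $\gamma_i\in[\Gamma,2\Gamma]$ will be chosen below. On the block $[i\pi,(i+1)\pi]$, let $q$ be the translated potential with parameters $p_i,\gamma_i$, and let $\xi(s)=2^i\xi_{p_i,\gamma_i}(s-i\pi)$. Then $\xi$ is continuous on $[0,\infty)$.

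Let $W_j$ solve $-W_j''+qW_j=j^2W_j$ on $[0,\infty)$ with $W_j(0)=0$, $W_j'(0)=1$. By (10),
$$W_j(i\pi)=0,\qquad \omega_{ij}:=W_j'(i\pi)=(-1)^{ij}\prod_{l<i,\ p_l=j}\gamma_l^{-1}. \tag{11}$$
Hence $|\omega_{ij}|\le\Gamma2^{-7i}$ for $j\le d$, and $|\omega_{ij}|=1$ for $j>d$.

We pass to the variable $x(s)=\int_0^s\xi^{-2}$ and put $x_i=x(i\pi)$, $L=x(\infty)<\infty$. On $[0,L)$ define
$$\kappa=\frac1{\xi^4+\mu},\qquad Y_j=\frac{W_j}\xi,\qquad R_j=\frac{Y_j}\kappa .$$
Inside the blocks we have
$$\frac{dY_j}{dx}=\xi\frac{dW_j}{ds}-W_j\frac{d\xi}{ds},\qquad \frac{d^2Y_j}{dx^2}=-j^2\xi^4Y_j.$$
As $W_j(i\pi)=0$, the functions $Y_j$ and $R_j$ are continuously differentiable across $x_i$, with
$$R_j(x_i)=0,\qquad R_j'(x_i)=2^i(2^{4i}+\mu)\,\omega_{ij}. \tag{12}$$
Since $1-\mu\kappa=\xi^4\kappa$, equation (9) says that $Y=\kappa\beta$ solves $Y''+j^2\xi^4Y=0$, $Y(0)=0$. So every solution of (9) is a multiple of $R_j$.

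On the $i$-th block $d/dx=\xi^2\,d/ds$, where $\xi^2$ is of order $4^i$. For $j\le d$ this gives $|R_j''|\le C2^{7i}|\omega_{ij}|\le C$, so $R_j\in C^{1,1}[0,L]$. For $j>d$ the derivatives (12) are unbounded, so $R_j\notin H^2(0,L)$. This proves (a).

In the same way $\kappa\le C16^{-i}$, $|\kappa'|\le C4^{-i}$ and $|\kappa''|\le C$ on the $i$-th block. Extended by $\kappa(0)$ for $x<0$ and by zero for $x\ge L$, the function $\kappa$ has the stated regularity.

It remains to choose the $\gamma_i$. If $i$ is a multiple of $2d$, then $(R_j'(x_i))_{j\le d}$ is a positive multiple of the vector with coordinates $\prod_{l<i,\ p_l=j}(\Gamma/\gamma_l)$. Each cycle of $d$ blocks multiplies these coordinates by factors which we can choose independently in $[\frac12,1]$. So from any direction in $(0,\infty)^d$ we can reach any other in an even number of cycles. We choose the $\gamma_i$ so that a dense sequence of directions is visited. Since $R_j(x)/(x-x_i)\to R_j'(x_i)$ as $x\downarrow x_i$, assertion (b) follows. ∎

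The concavity will come from narrow dents in the thickness.

**Lemma 3.** *There is a positive $a_*\in C^\infty(R^2)$, equal to $1$ for $|z|\ge\frac12$, such that the function $E(s)=\int_{R^2}|D^2(a_*+s)^{1/3}|^2$ satisfies $E'(0)>0$ and $E''(0)<0$.*

**Proof.** Take a smooth $\psi$ which equals $|z|^2$ near the origin, is positive elsewhere, and equals $1$ for $|z|\ge\frac12$. For $s\ge0$ put
$$r_s=(\psi^3+s)^{1/3}-\psi,\qquad E_0(s)=\int|D^2(\psi+r_s)|^2.$$
Then
$$E_0(s)-E_0(0)=\int|D^2r_s|^2+2\int r_s\Delta^2\psi .$$
Away from the origin $r_s=O(s)$ in $C^2$, and $\Delta^2\psi$ vanishes near the origin. So the last term is $O(s)$.

Near the origin $r_s(z)=s^{1/3}r(s^{-1/6}z)$, where $r=(|z|^6+1)^{1/3}-|z|^2$ and $0<\int|D^2r|^2<\infty$. Therefore
$$E_0(s)-E_0(0)=cs^{1/3}+o(s^{1/3})\quad\text{with } c>0.$$
Thus $E_0'$, which is smooth for $s>0$, is unbounded above near $0$. It must decrease somewhere while it is positive, so $E_0'(s_0)>0>E_0''(s_0)$ for some $s_0>0$. We take $a_*=(\psi^3+s_0)/(1+s_0)$. ∎

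Let $G=(0,L)\times(0,\pi)$, and let $Q$ be an open square containing $\bar G$. For $t\in R^d$ and $0<\delta\le1$ put
$$b^j(x,y)=R_j(x)\frac{\sin jy}j,\qquad b_t=\sum_{j=1}^dt_jb^j,$$
$$|e|_\delta^2=\int_Q(|D^2e|^2+\delta^2|\nabla e|^2+\delta^4e^2).$$

**Lemma 4.** *There are a positive $a_0\in C^\infty(\bar G)$, equal to $1$ near $\partial G$, and numbers $\delta_0,c_0,C_0>0$ with the following property. For every $\delta\le\delta_0$ there is a cube $I=[-r,r]^d$, $r>0$, such that for $t\in I$ the norm $|\cdot|_\delta$ has a unique minimizer $e_t$ in*
$$\{e\in1+H^2_0(Q):\ e^3=a_0+b_t\ \text{in }G\}, \tag{13}$$
*and:*

*(a) $e_t\ge c_0$ and $\Phi(t):=|e_t|_\delta^2\le C_0$.*

*(b) $\Phi$ is smooth and strictly concave on $I$, and all its first partial derivatives are positive.*

*(c) The map $t\mapsto e_t$ is bi-Lipschitz from $I$ into $H^2(Q)$. Moreover $e_t^3=1+\sum_\alpha t^\alpha g_\alpha$, where $g_\alpha\in H^2_0(Q)$ and $\sum_\alpha r^{|\alpha|}\|g_\alpha\|_{H^2(Q)}<\infty$.*

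**Proof.** The functions $b^j$ are positive and linearly independent on a small square $(0,\varepsilon)^2$. Choose points $z_1,\dots,z_d$ there for which the matrix $(b^j(z_l))$ is invertible. For a small $\rho$, let $a_0(z)=a_*((z-z_l)/\rho)$ on the discs $B_l=B(z_l,\rho)$, and let $a_0=1$ elsewhere.

On $H^2_0(Q)$ the norms $|\cdot|_\delta$ are equivalent to the $H^2$-norm, uniformly in $\delta$. So every $g\in H^2(G)$ has a unique extension $P_\delta g\in1+H_0^2(Q)$ of least norm, and the affine maps $P_\delta$ are uniformly bounded. The $\delta$-scalar product of $1$ and $v$ is $\delta^4\int_Q v$, whence $\|P_\delta1-1\|_{H^2(Q)}\le C\delta^4$. We choose $\delta_0$ so that $P_\delta1\ge\frac12$ for $\delta\le\delta_0$.

For small $t$ we have $e_t=P_\delta(a_0+b_t)^{1/3}$. On $Q\setminus G$ this function coincides with $P_\delta(1+b_t)^{1/3}$, because $a_0=1$ near $\partial G$. Hence the contribution of $Q\setminus\bigcup B_l$ to the first two derivatives of $\Phi$ at $0$ is bounded independently of $\rho$ and $\delta$.

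The contribution of $B_l$ to $\Phi(t)$ is
$$\rho^{-2}\int_{|z|<1}(|D^2g|^2+\delta^2\rho^2|\nabla g|^2+\delta^4\rho^4g^2),\qquad g(z)=\big(a_*(z)+b_t(z_l+\rho z)\big)^{1/3}.$$
As $\rho\to0$, the functions $b^j(z_l+\rho z)$ tend to the constants $b^j(z_l)$ in $W^{2,\infty}$ of the unit disc. Therefore, uniformly in $\delta$,
$$\rho^2\partial_j\Phi(0)\to E'(0)\sum_lb^j(z_l)>0,\qquad \rho^2\partial_i\partial_j\Phi(0)\to E''(0)\sum_lb^i(z_l)b^j(z_l).$$
The last matrix is negative definite. We fix one small $\rho$ for all $\delta\le\delta_0$. Then $e_0$ has a positive lower bound and $\Phi(0)$ has an upper bound, both independent of $\delta$. Assertions (a) and (b) follow for small $r$.

The binomial series for $a_0^{1/3}(1+b_t/a_0)^{1/3}$ converges absolutely in $H^2(G)$ when $r$ is small. This gives the expansion in (c) and the Lipschitz continuity of $t\mapsto e_t$. The inverse map is Lipschitz because $t$ is an affine function of the values $e_t^3(z_l)$. ∎

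**Proof of Theorem 2.**

*1. The thicknesses.* Take $\delta=c_1k^{-1/2}\le\delta_0$, with $c_1=c_1(n,\mu,\Omega)$ so small that $\Omega$ contains $k$ disjoint closed squares $\bar Q_i=o_i+\delta\bar Q$. Put $G_i=o_i+\delta G$ and $\mathcal G=\bigcup G_i$.

By Lemma 4(b), the level set $\{\Phi=\Phi(0)\}$ is a smooth $n$-dimensional graph near $0$. So it contains a bi-Lipschitz copy $T_i'\subset I$ of each $T_i$. Put $T=T_1'\times\dots\times T_k'$. For $\mathbf t=(t^1,\dots,t^k)\in T$ define
$$e_{\mathbf t}(z)=\lambda\,e_{t^i}\big((z-o_i)/\delta\big)\ \text{ on }Q_i,\qquad e_{\mathbf t}=\lambda\ \text{ elsewhere}.$$
The constant $\lambda>0$ is determined by
$$\|e_{\mathbf t}\|^2=\lambda^2\Big(\delta^{-2}k\,\Phi(0)+\big|\Omega\setminus\textstyle\bigcup Q_i\big|\Big)=M. \tag{14}$$
The bracket is at most $Ck^2$. So if $C_n$ is large enough, $\sqrt M/m\ge C_nk$ implies $\lambda c_0>m$, and then $e_{\mathbf t}\in U_{ad}$. The map $\mathbf t\mapsto e_{\mathbf t}$ is bi-Lipschitz. We shall choose the data so that $X=\{e_{\mathbf t}:\mathbf t\in T\}$.

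*2. The deflection and the obstacle.* Choose $g$ with $g''=\kappa$ and put
$$u_*(x,y)=g(x)+\frac{\mu x^2-y^2}{2(1-\mu^2)}.$$
Then $Su_*=\operatorname{diag}(\kappa,\mu\kappa-1)$, so that
$$\operatorname{div}\operatorname{div}(b\,Su_*)=(\kappa b)_{xx}-(1-\mu\kappa)b_{yy}. \tag{15}$$
By (9), this expression vanishes in $G$ for $b=b_t$.

Let $\zeta\in C_0^\infty(Q)$ equal $1$ near $\bar G$. Take nonnegative $\chi,\chi_1\in C^\infty(R^2)$ with
$$\{\chi>0\}=\Omega\setminus\bar{\mathcal G},\qquad\{\chi_1>0\}=\mathcal G.$$
In a bounded interval containing the projection of $\Omega$ on the $y$-axis, choose distinct points $y_l$, $l\ge1$, and signs $\sigma_l=\pm1$, so that the points of either sign are dense. For $z=(x,y)$ define
$$u(z)=\sum_{i=1}^k\delta^2(\zeta u_*)\Big(\frac{z-o_i}\delta\Big)+\chi(z)\sum_{l\ge1}\sigma_l2^{-l}\frac{(y-y_l)_+^3}6,$$
$$\varphi=u-\chi_1,\qquad z_d=u.$$
The function $u$ belongs to $C^{2,1}(R^2)$ and vanishes outside $\Omega$. Hence $u\in H_0^2(\Omega)\subset V$ and $u\in K$. Its contact set in $\Omega$ is $\Omega\setminus\mathcal G$. By Lemma 2, its fourth derivatives are finite measures.

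*3. The load.* For $a\in H^2(\Omega)$ put
$$\mathcal La=D^2a:Su+2\nabla a\cdot\nabla\Delta u+a\,\Delta^2u .$$
This is a bounded linear map into the finite measures on $\Omega$. Integration by parts for smooth $a$ and $v$, followed by approximation, gives
$$\int_\Omega a\,Su:D^2v=\int_\Omega v\,d(\mathcal La)\quad\text{for all }a,v\in H^2(\Omega).$$
The first sum in the definition of $u$ puts no mass on horizontal lines. Therefore
$$\mathcal La=\sigma_l2^{-l}\chi a\,dx\quad\text{on the line }y=y_l. \tag{16}$$

By the expansion in Lemma 4(c), all the measures $|\mathcal L(e_{\mathbf t}^3)|$ are dominated by one finite measure. So there is a greatest lower bound in the lattice of finite signed measures,
$$f=\inf_{\mathbf t\in T}\mathcal L(e_{\mathbf t}^3). \tag{17}$$
It belongs to $V^*$, because $V\subset C(\bar\Omega)$. This infimum commutes with restriction to Borel sets.

By (15), the restriction of $\mathcal L(e_{\mathbf t}^3)$ to $\mathcal G$ does not depend on $\mathbf t$. Thus $\mathcal L(e^3_{\mathbf t})-f$ is a nonnegative measure carried by the contact set, and (2) holds for $e_{\mathbf t}$ and $u$. Consequently $\min J=0$, the optimal deflection is $u$, and all the $e_{\mathbf t}$ belong to $X$.

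*4. Pointwise bounds for an optimal thickness.* Let $e\in X$. Then $u(e)=u$, so the measure $\mathcal L(e^3)-f$ is nonnegative and vanishes on $\mathcal G$. By (16) and (17),
$$\sigma_le^3\ge\min_{\mathbf t\in T}\sigma_le_{\mathbf t}^3\quad\text{on }\{y=y_l\}\cap(\Omega\setminus\bar{\mathcal G}).$$
Both sides are continuous, and the lines of either sign are dense. Hence
$$\min_{\mathbf t\in T}e_{\mathbf t}^3\le e^3\le\max_{\mathbf t\in T}e_{\mathbf t}^3\quad\text{on }\Omega\setminus\mathcal G. \tag{18}$$
In particular $e=\lambda$ outside $\bigcup Q_i$.

Fix $i$ and put $\tilde e(z)=e(o_i+\delta z)/\lambda$, so that $\tilde e\in1+H^2_0(Q)$. For $b=\tilde e^3-a_0\in H^2(G)$ the expression (15) vanishes in $G$. By (18), $b=0$ on the three sides $y=0$, $y=\pi$ and $x=0$ of $G$.

It follows that the coefficients $\beta_j(x)=\int_0^\pi b\sin jy\,dy$ belong to $H^2(0,L)$ and satisfy (9). Lemma 2(a) now gives
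$$\tilde e^3=a_0+b_\tau\ \text{ in }G\quad\text{for some }\tau\in R^d. \tag{19}$$

*5. Linear inequalities for $\tau$.* For small $h>0$ consider the operators
$$a\mapsto\frac{a(\cdot,0)-a(\cdot,-h)}h$$
from $H^2(Q)$ to $L_2(0,L)$. They are uniformly bounded, and as $h\to0$ they converge strongly to the trace of $a_y$.

We apply them to $\tilde e^3$ and to the functions $e_t^3$, all of which equal $1$ on the side $y=0$ of $G$. By (18), the quotient of $\tilde e^3$ lies pointwise between the minimum and the maximum of the quotients of $e_t^3$, $t\in T_i'$.

For $e_t^3$ the limit is $\sum_jt_jR_j(x)$. The supremum over $t\in I$ of the absolute error tends to zero in $L_2(0,L)$, by dominated convergence in the series of Lemma 4(c). We may therefore pass to the limit and obtain
$$\min_{t\in T_i'}\ \nu\cdot t\ \le\ \nu\cdot\tau\ \le\ \max_{t\in T_i'}\ \nu\cdot t \tag{20}$$
for $\nu=(R_1(x),\dots,R_d(x))$ and almost every $x\in(0,L)$. By continuity and Lemma 2(b), (20) holds for every $\nu\in[0,\infty)^d$. Taking the coordinate vectors, we see that $\tau\in I$.

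*6. Conclusion.* By Lemma 4(b) we may take $\nu=\nabla\Phi(\tau)$ in (20). So there is $t\in T_i'$ with $\nabla\Phi(\tau)\cdot(t-\tau)\le0$. Concavity, together with (13) and (19), gives
$$\Phi(0)=\Phi(t)\le\Phi(\tau)+\nabla\Phi(\tau)\cdot(t-\tau)\le\Phi(\tau)\le|\tilde e|_\delta^2. \tag{21}$$
Equality throughout requires $\tau=t$ and $\tilde e=e_t$.

Summing (21) over the $k$ squares and using (14), we get $\|e\|^2\ge M$. As $e\in U_{ad}$, equality holds in (21) for every $i$. Hence $e=e_{\mathbf t}$ for some $\mathbf t\in T$. This identifies $X$ and shows that the problem is tight. ∎

**Remark.** The target need not be attainable. Let $z_d=u$ on $\mathcal G$ and $z_d\le u$ elsewhere. Then every $v\in K$ satisfies
$$\int_\Omega(v-z_d)^2\ge\int_\Omega(v-u)^2+\int_\Omega(u-z_d)^2,$$
so the set $X$ is unchanged.

## 3. The Uniqueness Theorem

We use Stechkin's theorem [9]: for a nonempty closed subset of a Hilbert space, all points outside a meagre set have exactly one nearest point in it. The attainable deflections form a compact subset of $L_2(\Omega)$. So for any $f,\varphi,m,M$ the optimal deflection is unique for all $z_d$ outside a meagre set. By Theorem 2 this does not force a unique thickness, but for a generic load it does.

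**Theorem 3.** *There is a meagre set $\mathcal N\subset V^*$, independent of $\varphi,m,M$, such that for $f\notin\mathcal N$ the map $e\mapsto u(e)$ is injective on $U_{ad}$. For such an $f$ and any $\varphi,m,M$, the set $X$ is a single point for all $z_d$ outside a meagre subset of $L_2(\Omega)$.*

**Proof.** Let $\mathcal N$ consist of those $f$ for which there are a disc $B\subset\Omega$, with rational centre and radius, and an integer $N$ such that
$$|[f,v]|\le N\|v\|_{W^{2,3/2}}\quad\text{for every }v\in C_0^\infty(B). \tag{22}$$
For fixed $B$ and $N$, condition (22) defines a closed, convex, symmetric set. If this set had an interior point, the $W^{2,3/2}$-norm would dominate the $H^2$-norm on $C_0^\infty(B)$, which scaling rules out. So $\mathcal N$ is meagre.

Suppose that $u(e_1)=u(e_2)=u$ and $e_1(z_0)\ne e_2(z_0)$ at some $z_0\in\Omega$. We show that $f\in\mathcal N$. By (2), the distributions $A(e_i)u-f$ are nonnegative in $\Omega$, so they are Radon measures. Let $b$ be the multiple of $e_1^3-e_2^3$ with $b(z_0)=1$. Then $\nu=\operatorname{div}\operatorname{div}(b\,Su)$ is a Radon measure in $\Omega$.

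Take a disc $B'\Subset\Omega$ about $z_0$ on which $|b-1|\le\varepsilon$. Let $\zeta\in C_0^\infty(B')$ equal $1$ near $z_0$, and put $w=\zeta u$. Then
$$\operatorname{div}\operatorname{div}(b\,Sw)=\zeta\nu+2\operatorname{div}(b\,Su\,\nabla\zeta)-b\,Su:D^2\zeta+\operatorname{div}\operatorname{div}\big(b\,(Sw-\zeta Su)\big).$$
The first three terms belong to $W^{-2,3}(R^2)$, because $W^{2,3/2}(R^2)$ embeds in $H^1(R^2)$ and in the bounded continuous functions. So does the fourth, because $Sw-\zeta Su$ involves only $u$ and $\nabla u$. With $\beta=(b-1)1_{B'}$ we obtain
$$(\Delta^2+1)w+\operatorname{div}\operatorname{div}(\beta\,Sw)\in W^{-2,2}(R^2)\cap W^{-2,3}(R^2). \tag{23}$$

By the Mikhlin multiplier theorem, $\Delta^2+1$ is an isomorphism of $W^{2,p}(R^2)$ onto $W^{-2,p}(R^2)$ for $p=2,3$. For small $\varepsilon$ the operator in (23) is inverted in both spaces by the same Neumann series. Hence $w\in W^{2,3}(R^2)$.

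Near $z_0$, therefore, $f$ differs from $\operatorname{div}\operatorname{div}(e_1^3Su)$ by a measure, and $e_1^3Su\in L_3$. This gives (22) on a small disc, so $f\in\mathcal N$. The last assertion of the theorem follows from Stechkin's theorem. ∎

**Remark.** Every finite measure lies in $\mathcal N$, so Theorem 3 says nothing about generic loads within the measures or within $L_2(\Omega)$. We also do not know how large $X$ can be for the exceptional targets with more than one optimal deflection. For such targets, Theorem 1 applies to each optimal deflection separately.
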